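# How Many Sleep States Does a Power-Down Strategy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study power-down strategies that may use only $m$ of a device's sleep states but are compared with an offline optimum that may use all of them. Suppose the highest power consumption rate is at most $R$ times the lowest, and define $P_{-1}=P_0=1$ and $P_{n+1}=(\rho-1)P_n+P_{n-1}$. For every $\rho\ge4$, we show that all such systems have a deterministic $\rho$-competitive strategy with $m$ sleep states if and only if $R\le P_{m+1}$. For additive transition costs the same holds for every $\rho\ge2$, so the number of states needed for ratio 2 is governed exactly by the Fibonacci numbers. The thresholds 4 and 2 cannot be lowered. We also determine, to within an additive 4, the worst-case ratio when the $m$ states are chosen with knowledge of the distribution of the idle period.

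## 1 Introduction

Imagine that you are designing a portable device. The hardware team offers you dozens of possible sleep states, the deepest of which draws a hundredth of the power of the active state. Deeper states cost more energy to enter and leave. Each state you adopt must be built and tested, and there is a budget for four. How much energy might the device waste as a result, and what would a fifth state buy?

Augustine, Irani and Swamy [1] formalized this situation as the problem $PD(k,m)$. A device with $k$ candidate sleep states is idle for an unknown length of time. A strategy selects at most $m$ of the states and the times at which to enter them. Its energy consumption is compared with that of an offline optimum that knows the length of the idle period and can use any state. Their algorithm finds a strategy whose competitive ratio is arbitrarily close to the best possible for the given system.

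That algorithm does not tell us in advance how good its answer will be. If the consumption rates are far enough apart, losing even one state is arbitrarily expensive. A guarantee must therefore take account of the *range* of the system, the ratio of its highest rate to its lowest. This paper studies the trade-off between the range, the number of states and the competitive ratio.

## 2 Previous work and new results

The worst case is understood when the number of states is unrestricted. For additive transition costs, following the offline optimum from state to state is 2-competitive [8], and no smaller constant is possible. For general costs, [1] gives a $(3+2\sqrt2)$-competitive strategy. The doubling strategies of Bejerano, Cidon and Naor [3] and Damaschke [5] achieve 4; see [9] for their application to this model. Meng [11] recently proved that 4 is optimal. With randomization the optimal ratio is $e$ [2, 9]. The dependence on $k$ is studied in [6, 11], where the online and offline strategies have the same states available.

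These results do not bound the number of states a strategy needs in terms of the range. The strategy of [8] and the $(3+2\sqrt2)$-competitive strategy of [1] can both visit all $k$ states of a system of range 2. We know of no earlier worst-case analysis of $PD(k,m)$.

Our results use the polynomials $P_n=P_n(\rho)$ defined by
$$P_{-1}=P_0=1,\qquad P_{n+1}=(\rho-1)P_n+P_{n-1}.\tag{1}$$

- For every $\rho>1$ and $R>P_{m+1}(\rho)$, we construct an additive system of range $R$ on which no deterministic strategy with $m$ sleep states is $\rho$-competitive (Theorem 3).

- For every $\rho\ge4$, every system of range at most $P_{m+1}(\rho)$ has a deterministic $\rho$-competitive strategy with $m$ sleep states (Theorem 5). In particular, the optimal ratio 4 needs $\log_q R+O(1)$ states in the worst case, where $q=(3+\sqrt{13})/2$, however large $k$ is.

- For additive systems the same upper bound holds for every $\rho\ge2$ (Theorem 7). Thus $m$ sleep states guarantee ratio 2 exactly when $R$ is at most the Fibonacci number $F_{m+3}$.

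- If the $m$ states are chosen after the distribution of the idle period is known, we determine the worst-case ratio of expected costs to within an additive 4, for all $m$ and $R$ (Theorem 11). For fixed $m$ it is $(R/(m+1)!)^{1/(m+1)}+O(1)$. If the states are chosen first, the worst case is at least $R^{1/(m+1)}$ (Theorem 9).

The table shows the largest range for which $m$ sleep states guarantee ratio $\rho$.

| | $m=0$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\rho=2$, additive | 2 | 3 | 5 | 8 | 13 | 21 |
| $\rho=3$, additive | 3 | 7 | 17 | 41 | 99 | 239 |
| $\rho=4$, general | 4 | 13 | 43 | 142 | 469 | 1549 |
| $\rho=5$, general | 5 | 21 | 89 | 377 | 1597 | 6765 |

Theorems 5 and 7 cover every ratio that is attainable on all systems of the respective class. For each $\rho<4$, the proof of [11, Theorem 1.1] gives a system with positive rates that has no deterministic $\rho$-competitive strategy. Likewise, a two-state system of range $R$ has optimal ratio $2-1/R$. Below the thresholds, the upper bounds therefore fail for all large $m$. We do not determine the exact trade-off there.

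Several ingredients come from earlier work. Eager transitions, and the fact that only transition times need checking, are from [1]. Widely separated scales appear in the lower bounds of [2, 11]. Approximating a concave function by geometrically spaced lines is standard [7, 10]. Applied directly, it gives ratio $R^{1/(m+1)}+1$ for additive systems and, with doubling, $R^{1/(m+1)}+4$ in general. These bounds do not reach 2 and 4 for any finite $m$. Section 7 uses the random offset familiar from randomized doubling [4, 9].

## 3 Preliminaries

A system has states $s_0,\dots,s_k$ with rates $\kappa_0>\dots>\kappa_k>0$, where $s_0$ is the active state. We choose units so that $\kappa_k=1$; the range is then $\kappa_0$. As in [1], power-up costs are folded into the cost $d_{i,j}$ of moving from $s_i$ to $s_j$ for $i<j$. Put $D_0=0$ and $D_j=d_{0,j}>0$. We make the usual assumption that a detour is never cheaper than a direct transition:
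$$D_j-D_i\le d_{i,j}\le D_j .\tag{2}$$
The system is *additive* if the first inequality is always an equality.

The offline cost of an idle period of length $t$ is the concave function
$$f(t)=\min_j\,(D_j+\kappa_jt).$$
We assume that $s_j$ attains the minimum on $[b_j,b_{j+1}]$, where $0=b_0<b_1<\dots<b_k<b_{k+1}=\infty$. In particular, $D_j$ increases with $j$. Our lower-bound systems have this property, and for upper bounds any other states can be deleted without changing $f$ or the range. Let $r(t)$ be the left derivative of $f$, with $r(0)=\kappa_0$. Then $r$ is non-increasing and $f(t)\ge r(t)\,t$.

An *$m$-state strategy* $\mathcal A$ starts in $s_0$ and makes at most $m$ transitions to deeper states at predetermined times. Its cost $\mathcal A(t)$ consists of its *running energy* up to time $t$ and the cost of its transitions at times at most $t$. It is $\rho$-competitive if $\mathcal A(t)\le\rho f(t)$ for all $t$. For $R>1$, let $C(m,R)$ be the supremum, over systems of range at most $R$, of the best competitive ratio of an $m$-state strategy. Define $C_{\rm add}(m,R)$ likewise for additive systems.

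Throughout, $c=\rho-1$ and $\Delta_n=P_{n+1}-P_n$. As $\rho$ increases from 1, $P_{m+1}(\rho)$ increases strictly from 1 to infinity. Let $\varphi_m(R)$ be the unique $\rho>1$ with $P_{m+1}(\rho)=R$.

**Lemma 1** *Let $\rho>1$ and $n\ge0$. Then $\Delta_n>0$ and $\rho P_n-P_{n+1}=\Delta_{n-1}\ge0$. If $\rho\ge2$, then $\Delta_{n+1}\le\rho\Delta_n$. Moreover,*
$$R^{1/(m+1)}\le\varphi_m(R)<R^{1/(m+1)}+1 .$$

**Proof :** We have $\Delta_{-1}=0$, $\Delta_0=c$ and $\Delta_{n+1}=c\Delta_n+\Delta_{n-1}$, which gives positivity. The identity is a rearrangement of (1). If $c\ge1$, then $\Delta_{n-1}\le\Delta_n$, so $\Delta_{n+1}\le\rho\Delta_n$. Finally, $cP_n<P_{n+1}\le\rho P_n$ implies $c^{m+1}<P_{m+1}\le\rho^{m+1}$. ■

The next lemma is a form of an observation in [1, Section 5].

**Lemma 2** *If $\mathcal A(t)\le\rho f(t)$ at every transition time, and the last state of $\mathcal A$ has rate at most $\rho$, then $\mathcal A$ is $\rho$-competitive.*

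**Proof :** Before the first transition, and between consecutive transitions, $\rho f-\mathcal A$ is concave. It is non-negative at both ends of each such interval, because transitions only increase $\mathcal A$. After the last transition it is non-decreasing, because $f$ has slope at least 1. ■

## 4 A simple lower bound

Given rates $\kappa_0>\dots>\kappa_k$ and a number $M>1$, the *separated system* is the additive system with
$$D_j=\sum_{i=1}^j(\kappa_{i-1}-\kappa_i)M^i .$$
For $j\ge1$ it has $b_j=M^j$, and $D_j=\Theta(M^j)$ as $M\to\infty$. We choose $m+1$ sleep states whose rates make each of them equally costly to omit.

**Theorem 3** *For all $m\ge0$ and $R>1$, we have $C(m,R)\ge C_{\rm add}(m,R)\ge\varphi_m(R)$.*

**Proof :** Let $\rho=\varphi_m(R)$ and $k=m+1$. Take the separated system with $\kappa_i=P_{k-i}$. Its range is $R$, and $\kappa_{i-1}=c\kappa_i+\kappa_{i+1}$ for $0<i<k$.

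An $m$-state strategy omits some sleep state. If it omits $s_k$, its rate is always at least $\kappa_{k-1}=\rho$. Letting $t\to\infty$ shows that its ratio is at least $\rho$.

Otherwise it omits some $s_i$ with $0<i<k$. Let $t$ be the first time at which it enters a state deeper than $s_i$. We may assume $t>0$, since otherwise the ratio is infinite. By (2), $\mathcal A(t)\ge\kappa_{i-1}t+D_{i+1}$. Hence
$$\begin{aligned}\rho f(t)&\le c(D_i+\kappa_it)+(D_{i+1}+\kappa_{i+1}t)\\&=cD_i+D_{i+1}+\kappa_{i-1}t\\&\le\Big(1+\frac{cD_i}{D_{i+1}}\Big)\mathcal A(t).\end{aligned}$$
For every $i$, the last factor tends to 1 as $M\to\infty$. ■

## 5 A matching strategy for general systems

We build the strategy backwards, starting with its last transition. After placing $n$ transitions we have a time $T_n$, together with an allowance of energy that may be spent before $T_n$. We arrange for this allowance to be at least $P_{n+1}T_n$. Once it pays for staying active until $T_n$, the strategy is complete.

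Fix $\rho\ge4$ and put $\mu=\rho-2\ge2$. The allowance is
$$W_n(t)=P_{n+1}t+\mu\big(f(t)-P_nt\big).$$
If $r(t)\ge P_n$, then $W_n(t)\ge P_{n+1}t$. The following lemma places one more transition. It considers at most two adjacent states and uses convexity to show that one of them works.

**Lemma 4** *Let $n\ge1$ and $T>0$ satisfy $r(T)\ge P_n$ and $\kappa_0T>W_n(T)$. Then there are a sleep state $s_j$ with $b_j<T$ and a time $0<T'<T$ with $T'\le b_{j+1}$ such that $r(T')\ge P_{n+1}$ and*
$$W_{n+1}(T')+D_j\le\rho f(T'),\tag{3}$$
$$W_{n+1}(T')+D_j+\kappa_j(T-T')\le W_n(T).\tag{4}$$

**Proof :** Write $p=P_{n+1}$, $\Delta=\Delta_n$ and $g(t)=f(t)-pt$. The hypotheses imply $\kappa_0>p$. Let $\tau=b_i$, where $i\ge1$ is the first index with $\kappa_i\le p$. Put
$$h=\min(\tau,T/\mu),\qquad \gamma=g(h)/h>0,\qquad z=T/h-\mu\ge0 .$$
If $s_j$ is optimal at time $h$ and $\xi=\kappa_j-p$, then $D_j=h(\gamma-\xi)$, so $\xi\le\gamma$.

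The *left candidate* is the state that is optimal just before $h$. It has $\xi\in[0,\gamma]$. If $z>0$, then $h=\tau<T$, and we also have the *right candidate* $s_i$. Since $p\ge\kappa_i\ge r(T)\ge P_n$, it has $\xi\in[-\Delta,0]$.

Consider either candidate. By Lemma 1,
$$\rho f(t)-W_{n+1}(t)=2g(t)+\Delta t .$$
On $[0,h]$ this function is concave and increases from 0 to $h(2\gamma+\Delta)\ge D_j$. Let $T'\in[0,h]$ be the time at which it equals $D_j$. Then (3) holds, and $r(T')>p$ because $T'\le\tau$. Concavity gives
$$T'\le h\,\frac{\gamma-\xi}{2\gamma+\Delta}.\tag{5}$$

We now examine (4). Substituting $g(T')=(D_j-\Delta T')/2$ turns its left side into
$$(\mu/2+1)D_j+(p+\xi)T+(\Delta_{n+1}-\mu\Delta/2-\xi)\,T' .$$
Put $K=(2\mu-1)\Delta$. From $\mu\ge2$ and Lemma 1,
$$\mu/2+1\le\mu,\qquad \Delta_{n+1}-\mu\Delta/2\le(\mu/2+2)\Delta\le K .$$
Writing $x_+=\max(x,0)$, the left side of (4) is therefore at most
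$$\mu h(\gamma-\xi)+(p+\xi)T+(K-\xi)_+T' .$$
Since $f(t)-P_nt$ is non-decreasing on $[0,T]$, the right side is at least $pT+\mu h(\gamma+\Delta)$. Subtracting, dividing by $h$ and using (5), we find that (4) holds whenever
$$\Phi(\xi):=\xi z+\frac{(K-\xi)_+(\gamma-\xi)}{2\gamma+\Delta}\le\mu\Delta .$$

A product of non-negative, non-increasing convex functions is convex, so $\Phi$ is convex on $[-\Delta,\gamma]$. Also $\Phi(0)\le K/2\le\mu\Delta$.

If $\gamma z\le\mu\Delta$, then $\Phi(\gamma)\le\mu\Delta$. The bound then holds throughout $[0,\gamma]$, and the left candidate works. Otherwise $z>\mu\Delta/\gamma>0$, so the right candidate exists, and
$$\Phi(-\Delta)=-\Delta z+\frac{2\mu\Delta(\gamma+\Delta)}{2\gamma+\Delta}\le-\frac{\mu\Delta^2}{\gamma}+\frac{\mu\Delta(\gamma+\Delta)}{\gamma}=\mu\Delta .$$
The bound then holds throughout $[-\Delta,0]$, and the right candidate works.

The successful candidate is not $s_0$, for then $T'=0$ and (4) would say $\kappa_0T\le W_n(T)$. Thus $D_j>0$ and $T'>0$. The remaining claims follow from $T'\le h<T$ and $b_j\le h\le b_{j+1}$. ■

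**Theorem 5** *Let $\rho\ge4$. Every system of range at most $P_{m+1}(\rho)$ has a $\rho$-competitive $m$-state strategy. Consequently, $C(m,R)=\varphi_m(R)$ whenever $R\ge P_{m+1}(4)$.*

**Proof :** If $\kappa_0\le\rho$, the strategy stays in $s_0$. This covers $m=0$.

Otherwise let $j_1$ be the first index with $\kappa_{j_1}\le\rho$, and put $T_1=b_{j_1}$. Then
$$r(T_1)>\rho=P_1,\qquad D_{j_1}=f(T_1)-\kappa_{j_1}T_1\le f(T_1)-T_1 .\tag{6}$$
Since $\mu\le c$,
$$W_1(T_1)\le P_2T_1+c\big(f(T_1)-P_1T_1\big)=cf(T_1)+T_1 .$$
Hence $W_1(T_1)+D_{j_1}\le\rho f(T_1)$.

While $\kappa_0T_n>W_n(T_n)$, apply Lemma 4 to $T_n$, obtaining $T_{n+1}$ and $j_{n+1}$. Because $W_n(T_n)\ge P_{n+1}T_n$ and $\kappa_0\le P_{m+1}$, the process stops at some $N\le m$. The inequalities $b_{j_{n+1}}<T_n\le b_{j_n+1}$ show that $j_{n+1}\le j_n$.

The strategy enters $s_{j_n}$ at time $T_n$ for $n=N,N-1,\dots,1$, doing nothing if it is already in that state. By (2), this move costs at most $D_{j_n}$.

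The cost just before $T_n$ is at most $W_n(T_n)$. For $n=N$ this is the stopping condition, and (4) carries it from $n+1$ to $n$. By (3), or by the calculation above when $n=1$, we get $\mathcal A(T_n)\le\rho f(T_n)$. Lemma 2 now applies. The formula for $C(m,R)$ follows by taking $\rho=\varphi_m(R)$ and using Theorem 3. ■

Each step needs a constant number of binary searches among the $b_j$. Given $\rho$, the strategy can therefore be computed with $O(k+m\log k)$ arithmetic operations.

## 6 Additive systems

In an additive system, the cost of a strategy in state $s_j$ is its running energy plus $D_j$. We repeat the backward construction, now with an allowance $cf(T)+\sigma T$ for running energy alone. To reach $\rho=2$, we accept a smaller $\sigma$ when the offline rate at $T$ is larger.

Fix $\rho\ge2$. For $n\ge1$, the two *pairs of level $n$* are
$$(L,\sigma)=(P_n,\;P_{n-1})\qquad\text{and}\qquad(L,\sigma)=(\rho P_{n-1},\;P_n/\rho).$$
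Both satisfy
$$P_n\le L\le\rho P_{n-1}<P_{n+1},\qquad cL+\sigma\ge P_{n+1}.\tag{7}$$
The first chain follows from Lemma 1 and $P_{n+1}-\rho P_{n-1}=c\Delta_{n-1}>0$. The quantity $cL+\sigma-P_{n+1}$ is zero for the first pair. For the second it equals $(c-1/\rho)(\rho P_{n-1}-P_n)\ge0$.

**Lemma 6** *Let $(L,\sigma)$ be a pair of level $n$. Suppose $T>0$, $r(T)\ge L$ and $\kappa_0T>cf(T)+\sigma T$. Then there are a sleep state $s_j$ with $b_j<T$, a time $0<T'\le\min(T,b_{j+1})$, and a pair $(L',\sigma')$ of level $n+1$ such that $r(T')\ge L'$ and*
$$D_j+\sigma'T'\le f(T'),\tag{8}$$
$$cf(T')+\sigma'T'+\kappa_j(T-T')\le cf(T)+\sigma T.\tag{9}$$

**Proof :** Write $a=P_n$, $p=P_{n+1}$ and $H=\rho a\ge p$. The pairs of level $n+1$ are $(p,a)$ and $(H,p/\rho)$. By (7) and the hypotheses, $\kappa_0>p$.

Define $\tau$ as in Lemma 4 and put $h=\min(\tau,T)$. The left candidate is the state optimal just before $h$; its rate is $r(h)>p$. If $\tau<T$, the right candidate is the state optimal just after $h$; its rate lies in $[L,p]$.

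Fix a candidate $s_j$ with rate $y$. For $\sigma'\le a$, the function $f(t)-\sigma't$ increases on $[0,h]$ from 0 to at least $f(h)-yh=D_j$. Let $T(\sigma')\in[0,h]$ be the time at which it equals $D_j$. Then $T'=T(\sigma')$ satisfies (8) with equality, and $T(p/\rho)\le T(a)$.

We have $f(T)\ge D_j+yh+L(T-h)$. Substituting this and $f(T')=D_j+\sigma'T'$ into (9), and using $cL+\sigma\ge p$, shows that (9) follows from
$$(\rho\sigma'-y)\,T'\le E(y):=(p-y)T+ch(y-L).\tag{10}$$
We choose the new pair according to the value of $r(T(a))$.

(a) Suppose $r(T(a))\ge H$. Use the pair $(H,p/\rho)$, for which $r(T')\ge H$. The left side of (10) is $(p-y)T'$. For the right candidate this is at most $(p-y)T\le E(y)$, so (10) holds. For the left candidate it is non-positive, so $E(y)\ge0$ suffices.

(b) Suppose $r(T(a))<H$. Use the pair $(p,a)$, for which $r(T')>p$. The slope of $f$ on $[T',h]$ is at most $H$, so
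$$aT'=f(T')-D_j\ge yh-H(h-T').$$
As $H-a=ca$, this gives $0\le T'\le h(H-y)/(ca)$. The left side of (10) is thus at most $h(H-y)^2/(ca)$.

In either case the candidate works if
$$\Psi(y):=\frac{h\,(H-y)_+^2}{ca}-E(y)\le0 .$$
The function $\Psi$ is convex. To bound it, we use
$$(H-p)(H-L)\le c^2a\,(p-L).\tag{11}$$
Since $(H-L)/(p-L)$ is non-decreasing in $L$, it suffices to check (11) at $L=\rho P_{n-1}$. There $H-p=\Delta_{n-1}$, $H-L=\rho\Delta_{n-1}$ and $p-L=c\Delta_{n-1}$. So (11) reduces to $\rho\Delta_{n-1}\le c^3a$. This holds because $\rho\Delta_{n-1}=\rho a-\rho P_{n-1}\le ca$ and $c\ge1$.

From (11) and $H-p\le H-L$, we obtain
$$\Psi(p)=h\Big(\frac{(H-p)^2}{ca}-c(p-L)\Big)\le0 .$$

If $h=T$, then $E$ has slope $(c-1)T\ge0$. Hence $\Psi$ is non-increasing, and the left candidate works.

Suppose then that $h<T$, so both candidates exist. If $r(h)\ge H$, the right candidate falls under (a) and works. Otherwise the left candidate has its rate in $[p,H]$, and by convexity it works if $\Psi(H)\le0$. In the remaining case $\Psi(H)>0$, which says $ch(H-L)<(H-p)T$. By (11),
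$$\Psi(L)=\frac{h(H-L)^2}{ca}-(p-L)T\le T\Big(\frac{(H-p)(H-L)}{c^2a}-(p-L)\Big)\le0 .$$
Thus $\Psi\le0$ on $[L,p]$, and the right candidate works.

The successful candidate is not $s_0$, since (9) with $T'=0$ would contradict the hypothesis. Hence $T'>0$. Both candidates satisfy $b_j<T$ and $T'\le h\le b_{j+1}$. ■

**Theorem 7** *Let $\rho\ge2$. Every additive system of range at most $P_{m+1}(\rho)$ has a $\rho$-competitive $m$-state strategy. Consequently, $C_{\rm add}(m,R)=\varphi_m(R)$ whenever $R\ge P_{m+1}(2)=F_{m+3}$.*

**Proof :** Again we may assume $\kappa_0>\rho$. Choose $j_1$ and $T_1$ as in Theorem 5, and take $(L_1,\sigma_1)=(P_1,1)$. By (6), $r(T_1)\ge L_1$ and $D_{j_1}+\sigma_1T_1\le f(T_1)$.

Apply Lemma 6 repeatedly until $\kappa_0T_n\le cf(T_n)+\sigma_nT_n$. By (7) the right side is at least $P_{n+1}T_n$, so the process stops at some $N\le m$. As before, $j_{n+1}\le j_n$, and the strategy enters $s_{j_n}$ at time $T_n$.

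The stopping condition and (9) show that the running energy at each $T_n$ is at most $cf(T_n)+\sigma_nT_n$. Adding $D_{j_n}$ and using (8) bounds the cost after the move by $\rho f(T_n)$. Lemma 2 and Theorem 3 complete the proof. ■

## 7 Probability-based strategies

Section 6 of [1] computes the best $m$-state strategy for a known distribution of the idle period. The benefit of this knowledge depends on whether it is available when the states are selected.

### 7.1 Choosing the states first

For a finite set $S\subseteq[1,R]$ and $x\in[1,R]$, let $\lceil x\rceil_S$ be the least element of $S\cup\{R\}$ that is at least $x$.

**Lemma 8** *Fix rates $R=\kappa_0>\dots>\kappa_k=1$ and $\epsilon>0$, and put $t_i=M^{i+1/2}$. For large enough $M$, the separated system satisfies*
$$f(t_i)\le(1+\epsilon)\kappa_it_i\qquad\text{and}\qquad\mathcal A(t_i)\ge\lceil\kappa_i\rceil_S\,t_i$$
*for all $0\le i\le k$ and every strategy $\mathcal A$ whose sleep states have rates in $S$.*

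**Proof :** Choose $M$ so that $D_i\le\epsilon\kappa_it_i$ for all $i$, and $D_{i+1}\ge Rt_i$ for $i<k$. The first bound follows. If $\mathcal A$ has entered a state deeper than $s_i$ by time $t_i$, it has paid at least $Rt_i$. Otherwise its rate has been at least $\lceil\kappa_i\rceil_S$ throughout. ■

**Theorem 9** *For all $m\ge0$, $R>1$ and $\epsilon>0$, there is an additive system of range $R$ with the following property. For every choice of $m$ sleep states, there is an idle period on which every strategy confined to those states costs at least $R^{1/(m+1)}/(1+\epsilon)$ times the optimum.*

**Proof :** Apply Lemma 8 with $k=m+1$ and $\kappa_i=R^{1-i/k}$. If $s_i$ is omitted, use the length $t_i$. Then $\lceil\kappa_i\rceil_S\ge\kappa_{i-1}=R^{1/k}\kappa_i$. ■

Suppose the states are fixed in advance and $R$ is in the regime of Theorem 5 or 7. By Lemma 1, randomization, or even exact knowledge of the idle period, then lowers the worst-case ratio by less than 1.

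### 7.2 Choosing the states from the distribution

Let $C^{\rm pr}(m,R)$ be the supremum of $\inf_{\mathcal A}\mathbb E[\mathcal A(t)]/\mathbb E[f(t)]$ over systems of range at most $R$ and distributions of $t>0$ with finite mean. The infimum is over $m$-state strategies. Define $C^{\rm pr}_{\rm add}(m,R)$ likewise for additive systems.

For $u\ge0$, let $N_u$ be the number of independent uniform $[0,1]$ variables needed for their sum to exceed $u$. Let $\psi_m(R)$ be the unique $\rho>1$ with
$$R\;\mathbb E\big[\rho^{-N_m}\big]=1 .$$
This number is the exact value of a rounding problem.

**Lemma 10** *Let $\rho>1$. There is a random set $S\subseteq[1,R]$ of at most $m$ points with $\mathbb E\lceil x\rceil_S\le\rho x$ for all $x\in[1,R]$ if and only if $\rho\ge\psi_m(R)$.*

**Proof :** Put $Y(v)=R\,\mathbb E[\rho^{-N_{m-v}}]$ for $0\le v\le m$, and $Y(v)=R$ for $v>m$. The function $Y$ is non-decreasing. Conditioning on the first uniform variable gives
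$$\rho Y(v)=\int_0^1Y(v+u)\,du\qquad(0\le v\le m).\tag{12}$$
Hence $Y$ is continuous on $[0,m]$, and $Y(m)=R/\rho$.

For sufficiency, take $\rho=\psi_m(R)$, so that $Y(0)=1$. Draw $U$ uniformly from $(0,1)$ and let
$$S=\{Y(U),\,Y(U+1),\,\dots,\,Y(U+m-1)\}.$$
If $x>R/\rho$, the bound is immediate. Otherwise $x=Y(v)$ for some $v\in[0,m]$. The first point of $U+\mathbb Z$ at or after $v$ is uniform on $[v,v+1)$. Its image under $Y$ lies in $S\cup\{R\}$ and is at least $x$. By (12), $\mathbb E\lceil x\rceil_S\le\rho x$.

For necessity, take such a random set $S$ and define
$$G(x)=\mathbb E\,\big|S\cap[1,x)\big|\in[0,m],\qquad \lambda=\sup_{x\in[1,R]}\big(Y(G(x))-x\big)_+\le R .$$
Fix $x$, and let $Z(u)$, for $0<u<1$, be the quantile function of $\lceil x\rceil_S$. If $Z(u)<y\le R$, then
$$u\le\Pr\big[\lceil x\rceil_S<y\big]\le G(y)-G(x).$$
It follows that $y\ge Y(G(y))-\lambda\ge Y(G(x)+u)-\lambda$. Letting $y$ decrease to $Z(u)$ gives
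$$Z(u)\ge Y(G(x)+u)-\lambda .$$
This also holds when $Z(u)=R$, because $Y\le R$. Integrating over $u$ and using (12),
$$\rho x\ge\mathbb E\lceil x\rceil_S\ge\rho Y(G(x))-\lambda .$$
Since $x$ was arbitrary, $\lambda\le\lambda/\rho$, and so $\lambda=0$. Taking $x=1$ gives $Y(0)\le1$, which is equivalent to $\rho\ge\psi_m(R)$. ■

**Theorem 11** *For all $m\ge0$ and $R>1$, with $\psi=\psi_m(R)$,*
$$\psi\le C^{\rm pr}_{\rm add}(m,R)\le\psi+1,\qquad \psi\le C^{\rm pr}(m,R)\le\psi+4 .$$
*For fixed $m$, both ratios equal $(R/(m+1)!)^{1/(m+1)}+O(1)$.*

**Proof :** For the lower bound, take $\kappa_i=R^{1-i/k}$ with $R^{1/k}\le1+\epsilon$. Consider the finite zero-sum game in which the minimizer picks a set $S$ of at most $m$ sleep-state rates, the maximizer picks $i$, and the payoff is $\lceil\kappa_i\rceil_S/\kappa_i$. Let $v$ be its value.

Rounding $x$ up to the nearest $\kappa_i$ shows that the minimizer's optimal mixture satisfies $\mathbb E\lceil x\rceil_S\le(1+\epsilon)vx$ on $[1,R]$. By Lemma 10, $v\ge\psi/(1+\epsilon)$. The minimax theorem gives probabilities $\pi_i$ with
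$$\sum_i\pi_i\,\frac{\lceil\kappa_i\rceil_S}{\kappa_i}\ge v\qquad\text{for every }S.$$
In the system of Lemma 8, give the length $t_i$ probability proportional to $\pi_i/(\kappa_it_i)$. Every $m$-state strategy then has a ratio of expected costs of at least $\psi/(1+\epsilon)^2$. Let $\epsilon\to0$.

For the upper bound, draw $S$ from Lemma 10 with $\rho=\psi$. For each $x\in S$, mark the first state whose rate is at most $x$. At time $b_i$, for each marked sleep state $s_i$, the strategy acts as follows.

- In an additive system it enters $s_i$.
- In a general system it does nothing if it is already in $s_i$ or a deeper state. Otherwise it enters the deepest $s_j$ with $D_j\le2f(b_i)$. Since $D_i\le f(b_i)$, we have $j\ge i$.

Either rule makes at most $m$ transitions. At each time $t$ the strategy's rate is at most $\lceil r(t)\rceil_S$. Its expected running energy is therefore at most $\psi\int_0^tr(u)\,du=\psi f(t)$.

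In the additive case, the transitions made by time $t$ cost at most $f(t)$ in total. In the general case, suppose a move to $s_j$ at time $b_i$ is followed by a move at time $b_{i'}$. Then $i'>j$, so $f(b_{i'})\ge D_{i'}>2f(b_i)$. The transitions made by time $t$ thus cost at most $2f(t)(1+\frac12+\frac14+\cdots)=4f(t)$. For any distribution of $t$, some fixed $S$ does at least as well as the average over $S$. This proves the upper bounds.

Finally, $N_m\ge m+1$ almost surely, with equality with probability $1/(m+1)!$. Hence
$$\frac1{(m+1)!}\le\frac{\psi^{m+1}}R\le\frac1{(m+1)!}+\frac1\psi .$$
With $\psi_0=(R/(m+1)!)^{1/(m+1)}$, this gives
$$\psi_0\le\psi\le\psi_0\Big(1+\frac{(m+1)!}{\psi}\Big)\le\psi_0+(m+1)! ,$$
which is the last claim. ■
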